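# Analysis of a Natural Gradient Algorithm with Estimated Sublevel Volumes in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic natural gradient descent (NGD) of Akimoto (2012), which weights each search point by an importance sampling estimate of the volume of its sublevel set. In simulations this algorithm follows its deterministic model and resembles the CMA-ES. We ask why, and find that consistency of the estimate is not the reason. On anisotropic quadratics in dimension $d$, the estimated volumes are wrong unless the sample size is exponential in $d$. At realistic sample sizes they are records of the lengths of the sampled normal vectors. In one regime they converge to a random process whose mean is the logarithmic weight function of the CMA-ES, and in another to normal scores. We compute the resulting bias of the gradient estimate. We then prove that, near the optimum, $d^{2+o(1)}$ samples per iteration nevertheless suffice to learn the inverse Hessian at nearly the deterministic speed, for condition numbers up to $\exp(d^{o(1)})$. The exponent $2$ is optimal. For bounded condition numbers we also locate the Mahalanobis distance from the optimum, about $d^{1/4}$, at which the deterministic model breaks down and the covariance update changes sign.

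## 1. Introduction

The Covariance Matrix Adaptation Evolution Strategy (CMA-ES) [9, 10] updates a Gaussian search distribution from a ranked sample. Its rank-$\mu$ update estimates a natural gradient [15]. The weights attached to the ranks are chosen by the designer. The default weights are affine in the logarithm of the rank, while normal scores are optimal on the high-dimensional sphere function [3].

Akimoto [1] proposed a variant that has no weights to choose. The cost of a point is the volume of its sublevel set raised to the power $2/d$. He proved that the deterministic NGD for this cost learns the inverse Hessian of any monotonic convex-quadratic-composite function. His stochastic NGD estimates the volumes from the current sample. The estimate is consistent as the sample size $n$ grows in fixed dimension. In his simulations, the algorithm with $n=d^3$ follows the deterministic condition number closely. It also behaves much like the rank-$\mu$ CMA-ES, although the two weightings look unrelated.

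Later work on covariance adaptation treats infinite populations [5, 11], large populations in fixed dimension [18], the CMA-ES itself [8], and estimators that use function values [21]. To our knowledge the volume estimate has not been analyzed beyond its consistency. There is reason to distrust it: importance weights collapse onto one sample in high dimension [4], and the sample size required is exponential in a Kullback–Leibler divergence [7].

We therefore ask what the stochastic NGD computes when $n$ is not exponential in $d$, and when the deterministic NGD is a valid model of it. Our answers are as follows.

- The weights converge to a random extremal process with logarithmic mean in one regime, and to normal scores in another (Theorem 4).
- In the second regime, near the optimum, the gradient estimate has the right direction but is too short by an explicit factor. Beyond Mahalanobis distance $(d\log n)^{1/4}$, it has the wrong sign (Theorem 5).
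- The normalization of the learning rates removes the wrong length. With $n=d^{2+o(1)}$ the algorithm follows the deterministic adaptation, for an arbitrary spectrum (Theorem 8). With $n=O(d^2)$ it does not (Theorem 9).

Two ingredients are borrowed. Maxima of one coordinate over a sample selected by another are maxima of concomitants, studied in [14]. The nearly linear response of rank weights on quadratics with no dominant eigenvalue underlies the quality gain analysis in [2]. Here the weights are themselves random, and they depend on the same sample as the gradient.

Section 2 describes the algorithms and their basic properties. Section 3 identifies the weights and the gradient estimate. Section 4 follows the algorithm over many iterations. Section 5 relates the results to the simulations in [1], and Section 6 concludes.

## 2. The Algorithms

Let $f(x)=g(x^\top Ax)$, with $g$ strictly increasing and $A$ positive definite. For the search distribution $\mathcal N(m,C)$ put
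$$M=C^{1/2}AC^{1/2},\qquad u=C^{-1/2}m .$$
The eigenvalues of $M$ are $\lambda_1\ge\dots\ge\lambda_d$, so that $\operatorname{Cond}(CA)=\lambda_1/\lambda_d$. The length $|u|$ is the Mahalanobis distance from the mean to the optimum. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Both algorithms compute a vector $y$ and a symmetric matrix $Z$, and set
$$m^+=m-C^{1/2}\frac{y}{\|Z\|},\qquad C^+=C^{1/2}\Bigl(I-\alpha\frac{Z}{\|Z\|}\Bigr)C^{1/2},\qquad 0<\alpha\le\tfrac12. \tag{1}$$
These are the learning rates of [1, Section 4], with $\alpha=c_C/2$. No update is made if $Z=0$.

### 2.1 Deterministic NGD Algorithm

The invariant cost is $V_f(x)=\mu_{\rm Leb}^{2/d}[f\le f(x)]=c_A\,x^\top Ax$, where $c_A=\omega_d^{2/d}\det(A)^{-1/d}$ and $\omega_d$ is the volume of the unit ball. Its expectation is $J=c_A(u^\top Mu+\operatorname{Tr}M)$. The natural gradient of $J$ corresponds to
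$$y_*=2c_AMu,\qquad Z_*=2c_AM .$$
The eigenvalues keep their order, and they and the condition number $\chi$ evolve by
$$\lambda_i^+=\lambda_i\Bigl(1-\alpha\frac{\lambda_i}{\lambda_1}\Bigr),\qquad \chi^+=S_\alpha(\chi):=\frac{(1-\alpha)\chi}{1-\alpha/\chi}. \tag{2}$$
Let $\chi_t(\alpha)$ be the $t$-th iterate of $S_\alpha$ from $\chi_0=\operatorname{Cond}(C^0A)$. By [1, Theorem 4], $\chi_t(\alpha)-1\le(1-\alpha)^t(\chi_0-1)$.

### 2.2 Stochastic NGD Algorithm

Draw independent $z_1,\dots,z_n\sim\mathcal N(0,I)$ and put $x_j=m+C^{1/2}z_j$. With $p_{m,C}$ the density of $\mathcal N(m,C)$, compute
$$\widehat V_j=\Bigl(\frac1n\sum_{k:\,f(x_k)\le f(x_j)}\frac1{p_{m,C}(x_k)}\Bigr)^{2/d},\qquad w_j=\frac1n\Bigl(\widehat V_j-\frac1n\sum_k\widehat V_k\Bigr),$$
$$y=\sum_jw_jz_j,\qquad Z=\sum_jw_j(z_jz_j^\top-I). \tag{3}$$
This is the estimator derived and proved consistent in [1]. The step-by-step listing there omits the exponent $2/d$.

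### 2.3 Basic Properties

**Conventions.** We let $d\to\infty$, and $A,m,C,\alpha,n$ may depend on $d$. Except in Proposition 1 we assume
$$n\to\infty,\qquad \log n\le d^{o(1)}.$$
This covers all polynomial sample sizes. The positive constants $K$ and $c$ may change from line to line. They are absolute, apart from depending on the bounds and limits assumed in a statement. Inequalities are asserted for large $d$, uniformly in $M$ and $u$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

For $z\sim\mathcal N(0,I)$, the quadratic $F=(z+u)^\top M(z+u)$ has variance $\sigma^2=2\|M\|_F^2+4|Mu|^2$. Define
$$X=\frac{|z|^2-d}{\sqrt{2d}},\qquad U=\frac{F-\mathbb EF}{\sigma},\qquad r=\operatorname{Corr}(X,U)=\sqrt{\frac2d}\,\frac{\operatorname{Tr}M}{\sigma},$$
$$s=\frac{\lambda_1}{\|M\|_F}\in[d^{-1/2},1],\qquad \ell=\sqrt{2\log n},\qquad \eta=d^{-1/10},\qquad v_C=2\pi e\det(C)^{1/d}.$$
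The values of $X$ and $U$ at $z_j$ are $X_j$ and $U_j$. Rescaling $A$ changes neither algorithm. In proofs about one iteration we therefore take $\sigma=1$ and work in an eigenbasis of $M$.

We use three published results.

- **(T1)** [6] For every interval $I$, $\mathbb P(U\in I)\le K|I|^{1/2}$.
- **(T2)** [16] A convex function of a Gaussian vector has a log-concave distribution function.
- **(T3)** [20] Let $\zeta_i$ be independent centered vectors in $\mathbb R^2$ such that, for all $v,w\in\mathbb R^2$ and integers $p\ge3$,
$$|\mathbb E\langle\zeta_i,v\rangle^2\langle\zeta_i,w\rangle^{p-2}|\le\tfrac12\,p!\,(\theta|w|)^{p-2}\,\mathbb E\langle\zeta_i,v\rangle^2 .$$
For each $x>0$, the sum $\sum_i\zeta_i$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $Ke^{-x/(K\theta)}$.

**Records.** Let $\widehat V(\tau)$ be the estimate in Section 2.2 with the sum taken over $U_k\le\tau$. Let $R(\tau)=\max\{X_j:U_j\le\tau\}$ be the record length up to level $\tau$.

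**Proposition 1.** *For every $n$ and every $\tau\ge\min_jU_j$,*
$$-\frac{\ell^2}{d}\le\log\frac{\widehat V(\tau)}{v_C}-\sqrt{\frac2d}\,R(\tau)\le0. \tag{4}$$
*Moreover, for each $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If $\operatorname{Tr}M/d\ge(1+\varepsilon)\det(M)^{1/d}$ and $n\le e^{c_\varepsilon d}$, then $\max_j\widehat V_j\le J/(1+\varepsilon/2)$ with probability tending to one.*

*Proof.* We have $1/p_{m,C}(x_k)=(2\pi)^{d/2}\det(C)^{1/2}e^{|z_k|^2/2}$. A sum of at most $n$ positive terms lies between its largest term and $n$ times that term. This gives (4).

Put $x=\log(nd)$. By [12], $\max_j|z_j|^2\le d+2\sqrt{dx}+2x$ with probability at least $1-1/d$. Then $\max_j\widehat V_j\le v_C\exp(2\sqrt{x/d}+2x/d)$. On the other hand, Stirling's formula gives
$$c_A=(1+o(1))\frac{v_C}{d\,\det(M)^{1/d}}, \tag{5}$$
so $J\ge(1+\varepsilon-o(1))v_C$. Take $c_\varepsilon$ small. ∎

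Thus, below exponential sample size, even the largest estimate falls short of the average true cost.

**A simpler model of the sample.** The next proposition separates the effect of the length of $z$ on the objective value from everything else.

**Proposition 2.** *There are independent variables $X'\sim\mathcal N(0,1)$ and $\xi$, where $\xi$ has a log-concave distribution function $G$, such that $U'=rX'+\xi$ satisfies*
$$\mathbb P\bigl(|X-X'|+|U-U'|>\eta\bigr)\le K\exp(-d^{\,c}).$$
*If $\operatorname{Cond}(M)$ is bounded, one can take $\xi\sim\mathcal N(0,1-r^2)$.*

*Proof.* Write $(X,U)=\sum_i\zeta_i$, where, in terms of the coordinates $z^{(i)}$ of $z$,
$$\zeta_i=\Bigl(\frac{(z^{(i)})^2-1}{\sqrt{2d}},\ \lambda_i\bigl((z^{(i)})^2-1+2u_iz^{(i)}\bigr)\Bigr).$$
Call $i$ *large* if the second coordinate of $\zeta_i$ has variance above $d^{-1/4}$. There are $k\le d^{1/4}$ large indices.

For the other indices, $\|\langle\zeta_i,w\rangle\|_{L^2}\le2d^{-1/8}|w|$. A quadratic polynomial $P$ in Gaussian variables satisfies the hypercontractive bound $\|P\|_{L^p}\le(p-1)\|P\|_{L^2}$ for $p\ge2$. With the Cauchy–Schwarz inequality, this verifies (T3) for $\theta=Kd^{-1/8}$. Hence, outside an event of the allowed probability, the sum of these $\zeta_i$ is within $\eta/4$ of a Gaussian vector $(N_1,N_2)$. We take this vector independent of the large coordinates. It has $\operatorname{Var}N_1=1-k/d$ and $\operatorname{Cov}(N_1,N_2)=r+O(\sqrt{k/d})$.

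Let $X'$ be $N_1$ standardized, and write $N_2=r'X'+N_3$ with $N_3$ independent of $X'$. Let $\xi$ be $N_3$ plus the second coordinates of the large $\zeta_i$. Then $G$ is log-concave by (T2). The remaining errors are $N_1-X'$, $(r-r')X'$ and the large part of $X$. They are centered Gaussian polynomials of degree at most two, with standard deviation $O(d^{-3/8})$. So they are $o(\eta)$ outside an event of the allowed probability.

If $\operatorname{Cond}(M)$ is bounded, then $\lambda_1\le Kd^{-1/2}$. The terms $\lambda_i((z^{(i)})^2-1)$ in $\xi$ can then be discarded in the same way. What remains is Gaussian with variance $1-r^2+O(d^{-3/8})$. Correcting the variance costs a Gaussian error of standard deviation $O(d^{-3/16})$, which is again negligible. ∎

Couple each sample independently in this way. Let $\Omega$ be the event that all $n$ couplings succeed and $\max_j|X'_j|\le2\ell$. Then $\mathbb P(\Omega^c)\le2n^{-3}+K\exp(-d^{\,c})$. Put $R'(\tau)=\max\{X'_j:U'_j\le\tau\}$, with $\max\emptyset=-\infty$. Define the *weight function*
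$$W(\tau)=\sqrt{d/2}\,\bigl(\widehat V(\tau)/v_C-1\bigr),$$
extended as a constant to the left of $\min_jU_j$. It is nondecreasing. On $\Omega$, (4) gives $W=R+O(\ell^2/\sqrt d)$ for $\tau\ge\min_jU_j$, and hence for such $\tau$
$$R'(\tau-\eta)-2\eta\le W(\tau)\le R'(\tau+\eta)+2\eta,\qquad |W(\tau)|\le3\ell. \tag{6}$$

**Decomposition into truncations.** Let $(y_\tau,Z_\tau)$ be given by (3) with $\mathbf 1\{U_j\ge\tau\}$ in place of $\widehat V_j$. Since the baseline removes constants,
$$(y,Z)=v_C\sqrt{2/d}\int(y_\tau,Z_\tau)\,dW(\tau). \tag{7}$$
We control all truncations at once, so the dependence of $W$ on the sample will do no harm. With $\sigma=1$, and $E\sim\chi^2_2$ independent of $U$, let
$$\psi_\tau(\lambda)=\mathbb P(U<\tau\le U+\lambda E).$$

**Proposition 3.** *Suppose that $n\ge d$, $\sigma=1$ and $\|M\|_F\ge c$. There are deterministic matrices $B_\tau$ such that*
$$\Delta=\sup_\tau\bigl(|y_\tau-\psi_\tau(M)u|+\|Z_\tau-\psi_\tau(M)-B_\tau\|\bigr)$$
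*satisfies $\mathbb E\Delta\le K\sqrt{d/n}$. The following hold uniformly in $\tau$ and $0<\lambda\le2\lambda_1$.*

*(a) $\|B_\tau\|\le K\lambda_1^2|u|^2$, $\ \psi_\tau(\lambda)\le K\min(\lambda_1,\sqrt\lambda)$, and $|\psi_\tau(\lambda)-\frac{\lambda}{\lambda_1}\psi_\tau(\lambda_1)|\le K\lambda_1^2$.*

*(b) If $\mathbb P(U\le\tau)\le3/4$, then $\psi_\tau(\lambda_1)\ge c\lambda_1\mathbb P(U\le\tau)$.*

*(c) If $s\to0$, then in operator norm*
$$\psi_\tau(M)+B_\tau=2\varphi(\tau)M+4\tau\varphi(\tau)Muu^\top M+O(\lambda_1^2+\lambda_1^3|u|^2).$$

*Proof.* We start from the classical Laplace transform
$$\mathcal L(t)=\mathbb Ee^{-tF}=\prod_i(1+2t\lambda_i)^{-1/2}\exp\Bigl(-\frac{t\lambda_iu_i^2}{1+2t\lambda_i}\Bigr).$$
Put $\beta_i=(1+2t\lambda_i)^{-1}-1=\mathbb Ee^{-t\lambda_iE}-1$. Differentiating in $u$ gives
$$\mathbb E[e^{-tF}z^{(i)}]=u_i\beta_i\mathcal L,\qquad \mathbb E[e^{-tF}(z^{(i)}z^{(k)}-\delta_{ik})]=(\delta_{ik}\beta_i+u_iu_k\beta_i\beta_k)\mathcal L .$$
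Inverting the transforms, we obtain
$$\mathbb E[\mathbf 1\{U\ge\tau\}z]=\psi_\tau(M)u,\qquad \mathbb E[\mathbf 1\{U\ge\tau\}(zz^\top-I)]=\psi_\tau(M)+B_\tau,$$
where $(B_\tau)_{ik}=u_iu_k\bigl(\mathbb E\psi_{\tau-\lambda_kE}(\lambda_i)-\psi_\tau(\lambda_i)\bigr)$.

Let $\zeta_j$ be either $z_j$ or $z_jz_j^\top-I$. Symmetrize with random signs and sort the sample by $U_j$. The truncated sums become partial sums of independent symmetric terms. Lévy's maximal inequality and desymmetrization [13] give
$$\mathbb E\sup_\tau\Bigl\|\frac1n\sum_j\bigl(\mathbf 1\{U_j\ge\tau\}\zeta_j-\mathbb E[\mathbf 1\{U_j\ge\tau\}\zeta_j]\bigr)\Bigr\|\le8\,\mathbb E\Bigl\|\frac1n\sum_j\zeta_j\Bigr\|\le K\sqrt{d/n}.$$
The last step is the standard bound for Gaussian sample means and covariances [19]. The baseline contributes at most $\|\frac1n\sum_j\zeta_j\|$. This bounds $\mathbb E\Delta$.

(a) The bound $K\sqrt\lambda$ follows from (T1). Note that $\lambda_1\asymp s$, so the other bounds are trivial if $s>1/3$. Let $s\le1/3$. By concavity of the logarithm, the characteristic function of $U$ has modulus at most
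$$\prod_i(1+4t^2\lambda_i^2)^{-1/4}\le(1+4t^2\lambda_1^2)^{-1/(4s^2)}\le(1+ct^2)^{-9/4}. \tag{8}$$
So $U$ has a density $p$ with $p,|p'|,|p''|\le K$. Taylor's formula gives
$$\psi_\tau(\lambda)=2\lambda p(\tau)+O(\lambda^2),\qquad (B_\tau)_{ik}=u_iu_k\bigl(-4\lambda_i\lambda_kp'(\tau)+O(\lambda_1^3)\bigr). \tag{9}$$
This proves (a), with $\|B_\tau\|$ bounded by the Frobenius norm.

(b) The distribution function $G_U$ of $U$ is log-concave by (T2). Its $3/4$ and $7/8$ quantiles are at most $K$ apart, by Chebyshev's inequality. Hence $G_U(\tau-v)\le e^{-cv}G_U(\tau)$ for $v\ge0$ whenever $G_U(\tau)\le3/4$. It follows that $\psi_\tau(\lambda_1)\ge G_U(\tau)\,\mathbb E[1-e^{-c\lambda_1E}]$, and $\lambda_1\le1$.

(c) By the formula for $\mathcal L$, the logarithm of the characteristic function is $-t^2/2+O(\lambda_1|t|^3)$. Use this for $|t|\le c/\lambda_1$, and the middle bound of (8) for larger $|t|$. Fourier inversion gives $|p-\varphi|+|p'-\varphi'|\le K\lambda_1$. Substitute into (9). ∎

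## 3. The Weights and the Gradient Estimate

Let $\tau_q$ be the $q$-quantile of $U$. Let $(q_k,x_k)$ be a Poisson process on $(0,1)\times\mathbb R$ with intensity $e^{-x}\,dq\,dx$. The *extremal process* [17] is $Y(q)=\max\{x_k:q_k\le q\}$. The variable $Y(q)-\log q$ is standard Gumbel, so $\mathbb EY(q)=\log q+\gamma$, where $\gamma$ is Euler's constant.

**Theorem 4.** *(a) Suppose that $r\ell\to a\in[0,\infty)$. There are constants $\mu_n$ such that the finite-dimensional distributions of $\bigl(\ell\,(W(\tau_q+a)-\mu_n)\bigr)_{0<q<1}$ converge to those of $Y$.*

*(b) Suppose that $\operatorname{Cond}(M)$ is bounded and $r\to r_0\in(0,1)$. Put $b=\sqrt{1-r^2}$. There are constants $\mu_n$ such that $W(\tau)-\mu_n\to r_0\tau$ in probability for each $\tau$. Moreover, for every polynomial $h$,*
$$\ell\int h(\tau)\varphi(\tau)\Bigl(W(\tau)-\mu_n-r\tau+\frac{b\tau^2}{2\ell}\Bigr)d\tau\to0\quad\text{in probability.}$$

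*Proof.* (a) Write $\xi_j=G^{-1}(q_j)$, with the $q_j$ uniform and independent of the $X'_j$. Define $\mu_n$ by $n(1-\Phi(\mu_n))=1$. The points $(q_j,\ell(X'_j-\mu_n))$ converge to the Poisson process above [17].

Since $r\to0$, we have $U-\xi\to0$ in probability. By (T1), $G(\tau_q+o(1))\to q$. On $\Omega$, every sample with $|X'_j-\ell|\le1$ satisfies $U_j=\xi_j+a+o(1)$. Fix a small $\varepsilon>0$. For such samples and large $d$,
$$q_j\le q-\varepsilon\ \Longrightarrow\ U_j\le\tau_q+a\ \Longrightarrow\ q_j\le q+\varepsilon .$$
With probability tending to one, both $\max_jX'_j$ and $\max\{X'_j:q_j\le q-\varepsilon\}$ lie in $[\ell-1,\ell+1]$. Then $W(\tau_q+a)$ lies, up to $2\eta$, between the maxima of $X'_j$ over $q_j\le q-\varepsilon$ and over $q_j\le q+\varepsilon$. Now $\ell\eta\to0$, and $Y$ is almost surely continuous at each fixed $q$. Letting $\varepsilon\to0$ proves (a).

(b) Here $(X',U')$ is standard bivariate normal with correlation $r$. Put $Q(x,\tau)=\mathbb P(X'>x,\,U'\le\tau)$. Uniformly for $|\tau|\le\ell^{1/4}$ and $\ell/2\le t\le2\ell$, Mills' ratio gives
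$$Q(r\tau+bt,\tau)=\int_0^\infty\varphi(\tau-v)\Bigl(1-\Phi\bigl(t+\tfrac{rv}{b}\bigr)\Bigr)dv=(1+o(1))\frac{b\,\varphi(\tau)\varphi(t)}{rt^2}. \tag{10}$$
Define $t_n\sim\ell$ by $nb\,\varphi(0)\varphi(t_n)=rt_n^2$, and let
$$\Gamma(\tau)=\frac{t_n}{b}\bigl(R'(\tau)-r\tau-bt_n\bigr)+\frac{\tau^2}{2},\qquad \mu_n=bt_n+\frac{b\gamma}{t_n}.$$
We have $\mathbb P(R'(\tau)\le x)=(1-Q(x,\tau))^n$. Taking $t=t_n+(x-\tau^2/2)/t_n$ in (10) yields
$$\mathbb P(\Gamma(\tau)\le x)=\exp\bigl(-(1+o(1))e^{-x}\bigr) \tag{11}$$
uniformly for $|\tau|\le\ell^{1/4}$ and $|x|\le\ell^{1/2}$. With (6), this proves the first claim.

Fix $\tau<\tau'$. The events $\Gamma(\tau)>x$ and $\Gamma(\tau')>x'$ say that the sample hits two quadrants. The corner of their intersection corresponds in (10) to $t=t_n+r(\tau'-\tau)/b+o(1)$, so the intersection has probability $o(1/n)$. Therefore $\Gamma(\tau)$ and $\Gamma(\tau')$ are asymptotically independent.

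Let $\widetilde\Gamma$ be $\Gamma$ clipped to $[-\ell^{1/2},\ell^{1/2}]$. By (11) it has uniformly exponential tails. Its mean thus tends to $\gamma$, and its covariances at distinct points tend to zero. Dominated convergence gives
$$\int_{|\tau|\le\ell^{1/4}}h\varphi\,(\widetilde\Gamma-\gamma)\,d\tau\to0\quad\text{in }L^2 .$$
Since $\ell/t_n\to1$, this is the second claim up to three errors. To bound them, we may assume that $\Omega$ holds and $\min_jU_j<-\ell^{1/4}-1$.

- For $|\tau|\le\ell^{1/4}$ we have $|\Gamma(\tau)|\le K\ell^2$, and clipping occurs at $\tau$ with probability at most $2e^{-\sqrt\ell}$. So clipping is negligible.
- By (6) and monotonicity, $\int_{|\tau|\le\ell^{1/4}}|W-R'|\,d\tau\le K\eta\ell=o(1/\ell)$.
- The range $|\tau|>\ell^{1/4}$ is negligible, because $|W|\le3\ell$ and $\varphi$ has Gaussian decay. ∎

The update (1) is unchanged by increasing affine maps of the $\widehat V_j$. When $a=0$, a point of relative rank $q$ therefore receives the weight $Y(q)$ in the limit. The mean of this weight is $\log q$ plus a constant, which, with the minus sign in (1), is the logarithmic weighting of the CMA-ES. The weights remain random although $n\to\infty$. This case occurs when few eigenvalues dominate, that is, when $(\operatorname{Tr}M)^2/\operatorname{Tr}M^2=o(d/\log n)$. It also occurs sufficiently far from the optimum.

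In case (b) the weights are the normal scores $\Phi^{-1}(q)$, with a small concave correction. The next theorem shows that this correction can dominate the update.

**Theorem 5.** *Suppose that $\operatorname{Cond}(M)$ is bounded, $r\to r_0\in(0,1)$ and $n/(d^2\log n)\to\infty$.*

*(a) If $|u|^2/\sqrt{d\log n}\to0$, then $\|Z-\beta Z_*\|/\|Z_*\|\to0$ in probability, where*
$$\beta=\frac{\det(M)^{1/d}\operatorname{Tr}M}{\operatorname{Tr}M^2}\le r_0^2+o(1).$$

*(b) If $|u|^2/\sqrt{d\log n}\to\infty$, then $\bigl\|Z/\|Z\|+\nu\nu^\top\bigr\|\to0$ in probability, where $\nu=Mu/|Mu|$.*

*Proof.* With $\sigma=1$, the assumptions give $\lambda_i\asymp d^{-1/2}$ for all $i$. Integration by parts and Theorem 4(b) give
$$\int\varphi\,dW=\int\tau\varphi W\,d\tau=r+o_{\mathbb P}(1),\qquad \int\tau\varphi\,dW=\int(\tau^2-1)\varphi W\,d\tau=-\frac{b+o_{\mathbb P}(1)}{\ell}.$$
On $\Omega$ we have $\int dW\le6\ell$. By (7) and Proposition 3(c),
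$$\frac{Z}{v_C\sqrt{2/d}}=(2r+o_{\mathbb P}(1))M-\frac{4b+o_{\mathbb P}(1)}{\ell}Muu^\top M+O_{\mathbb P}\Bigl(\frac{\ell}{d}+\frac{\ell|u|^2}{d^{3/2}}+\ell\sqrt{\frac dn}\Bigr).$$
The two main terms have norms of order $d^{-1/2}$ and $|u|^2/(d\ell)$. The remainder is negligible compared with the larger of them. In case (b) the second term dominates, which is the claim.

In case (a) the first term dominates, and $2\operatorname{Tr}M^2\to\sigma^2=1$. Comparing with $Z_*=2c_AM$ by means of (5) gives the factor
$$\sqrt{2d}\;r\det(M)^{1/d}=2\det(M)^{1/d}\operatorname{Tr}M=(1+o(1))\beta .$$
The bound on $\beta$ is the inequality between the geometric and arithmetic means. ∎

Consider the ellipsoid function of [1], with eigenvalues $10^{6(i-1)/(d-1)}$, at $m=0$ and $C=I$. Then $\beta\to2000/(10^6+1)$. As $d\to\infty$, the covariance gradient estimate is about $500$ times too short, and no polynomial sample size repairs this. The division by $\|Z\|$ in (1) hides the error.

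In case (b) the direction is wrong too. The deterministic algorithm shrinks every eigenvalue of $CA$. The stochastic algorithm multiplies the variance along $\nu$, the gradient direction in the sampling coordinates, by $1+\alpha$, and leaves the orthogonal directions asymptotically unchanged.

## 4. Convergence Properties of the Stochastic NGD Algorithm

We now drop all assumptions on the spectrum. The danger is that the records might all occur at extreme ranks, where the truncations carry only noise. The next proposition excludes this.

**Proposition 6.** *Let $n\ge d$ and $d^{-1/100}\le\delta\le1/2$. There are levels $\tau_-<\tau_+$ with $\mathbb P(U\le\tau_-)\ge\delta^2/2$ and $\mathbb P(U\le\tau_+)\le3/4$ such that, with probability at least $1-K\delta$, the event $\Omega$ holds and*
$$W(\tau_+)-W(\tau_-)\ge\frac1{2\ell}.$$

*Proof.* Choose levels $\tau'<\tau''$ with $\mathbb P(U'\le\tau')=\delta^2$ and $\mathbb P(U'\le\tau'')=1/2$. As before let
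$$Q(x,\tau)=\mathbb P(X'>x,\,U'\le\tau)=\int_x^\infty\varphi(v)\,G(\tau-rv)\,dv .$$
Since $G$ is log-concave and $r>0$, the ratio $G(\tau'-rv)/G(\tau''-rv)$ is nonincreasing in $v$, with $0/0$ read as $0$. Hence, for every $x$,
$$\frac{Q(x,\tau')}{Q(x,\tau'')}\le\frac{Q(-\infty,\tau')}{Q(-\infty,\tau'')}=2\delta^2 .$$
Choose $x$ with $Q(x,\tau')=\delta/n$. Then $Q(x,\tau'')\ge1/(2\delta n)$. Shift the integration variable by $1/\ell$, and use $r\le1$ and $\mathbb P(X'>2\ell)\le n^{-4}$. This gives
$$Q\Bigl(x+\frac1\ell,\tau''+\frac1\ell\Bigr)\ge\mathbb E\bigl[e^{-X'/\ell-1/(2\ell^2)};\,X'>x,\ U'\le\tau''\bigr]\ge e^{-3}\Bigl(\frac1{2\delta n}-\frac1{n^4}\Bigr).$$
Thus, with probability at least $1-\delta-e^{-c/\delta}$,
$$R'(\tau')\le x\qquad\text{and}\qquad R'(\tau''+1/\ell)>x+1/\ell .$$

Put $\tau_-=\tau'-\eta$ and $\tau_+=\tau''+1/\ell+\eta$. The bounds on their probabilities follow from Proposition 2 and (T1), because $\sqrt\eta=o(\delta^2)$ and $\ell\to\infty$. Some sample lies below $\tau_-$, except with probability at most $e^{-n\delta^2/2}$. Then (6) gives $W(\tau_+)-W(\tau_-)\ge1/\ell-4\eta$. ∎

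**Proposition 7.** *Let $n$ and $\delta$ be as in Proposition 6, and put*
$$L=\frac{\ell^2}{\delta^2},\qquad \varepsilon_0=\frac{Ld}{\delta\sqrt n},\qquad \varepsilon=\varepsilon_0+Ls|u|^2 .$$
*Suppose that $\varepsilon\le c$. With probability at least $1-K\delta$ there is a nondecreasing function $\rho:(0,\lambda_1]\to[0,1]$, with $\rho(\lambda_1)=1$, for which the following hold.*

*(a) The ordered eigenvalues of $C^+A$ are $1+O(\varepsilon)$ times the ordered numbers $\lambda_i(1-\alpha\rho(\lambda_i))$. Moreover $|u^+|\le(1+K\varepsilon)|u|+K\varepsilon_0$.*

*(b) $|\rho(\lambda)-\lambda/\lambda_1|\le KLs$ and $\lambda\rho'(\lambda)\le K\log L$. If $\lambda\le2\lambda_d$, then $\rho(\lambda)\le KLd^{-1/4}/s$.*

*Proof.* Since $s|u|^2\le1$, we have $1=\sigma^2\le6\|M\|_F^2$. So Proposition 3 applies and $\lambda_1\asymp s\ge d^{-1/2}$. Assume the event of Proposition 6, and also $\Delta\le\sqrt{d/n}/\delta$, which fails with probability at most $K\delta$. Define
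$$\Psi(\lambda)=\int\psi_\tau(\lambda)\,dW(\tau),\qquad \rho=\frac{\Psi}{\Psi(\lambda_1)},\qquad D=\rho(M).$$
Propositions 3(b) and 6 give $\Psi(\lambda_1)\ge c\delta^2\lambda_1/\ell$. Therefore
$$\frac1{\Psi(\lambda_1)}\int dW\le\frac{KL}{\lambda_1}. \tag{12}$$

(a) Divide (7) by $v_C\sqrt{2/d}\,\Psi(\lambda_1)$. By (12) and Proposition 3, the resulting vector is within $K\varepsilon_0$ of $Du$, and the resulting matrix is within $K\varepsilon$ of $D$. Since $\|D\|=1$,
$$\bigl\|Z/\|Z\|-D\bigr\|\le K\varepsilon,\qquad \bigl|y/\|Z\|-Du\bigr|\le K\varepsilon|u|+K\varepsilon_0 .$$
As $I-\alpha D\succeq I/2$, the matrix $H=I-\alpha Z/\|Z\|$ lies between $(1\pm K\varepsilon)(I-\alpha D)$ in the positive semidefinite order. The matrix $C^+A$ is similar to $M^{1/2}HM^{1/2}$, so the min–max principle gives the claim on eigenvalues. For the mean, use $|u^+|=|H^{-1/2}(u-y/\|Z\|)|$ and $(I-D)^2\preceq I-\alpha D$.

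(b) The first and third bounds follow from (12), Proposition 3(a) and $\lambda_d\le d^{-1/2}$. For the second, put $\zeta=(\tau-U)/(2\lambda)$. Then
$$\psi_\tau(\lambda)=\mathbb E[e^{-\zeta};\zeta>0],\qquad \lambda\psi_\tau'(\lambda)=\mathbb E[\zeta e^{-\zeta};\zeta>0].$$
For $B\ge0$ we have $\zeta e^{-\zeta}\le Be^{-\zeta}+e^{-B/2}e^{-\zeta/2}$. Thus, for $\lambda\le\lambda_1$,
$$\lambda\psi'_\tau(\lambda)\le B\psi_\tau(\lambda)+e^{-B/2}\psi_\tau(2\lambda)\le B\psi_\tau(\lambda_1)+Ke^{-B/2}\lambda_1 .$$
Integrate against $dW$, use (12), and take $B=2\log L$. ∎

We can now follow a whole run. Superscripts denote iterations.

**Theorem 8.** *Let $1\le T\le d^{o(1)}$ and $\Lambda=T^4\log n$, and suppose that $n/(d^2\Lambda^3)\to\infty$. Each conclusion below holds with probability tending to one, simultaneously for all $t\le T$.*

*(a) Let $A$ and $C^0$ be arbitrary, and suppose that $\Lambda|u^0|^2\to0$. Put $\alpha'=\min\{\alpha,\ c_0/\log\Lambda\}$, where $c_0>0$ is an absolute constant. Then*
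$$(1-o(1))\,\chi_t(\alpha)\le\operatorname{Cond}(C^tA)\le(1+o(1))\,\chi_t(\alpha').$$
*Moreover $\lambda_1^t\le(1+o(1))(1-\alpha')^t\lambda_1^0$ and $|u^t|=o(1)$.*

*(b) Suppose instead that $\Lambda s^0(1+|u^0|^2)\to0$. Then, for any $\alpha\le1/2$, the value $J^t$ and all ordered eigenvalues of $C^tA$ are $1+o(1)$ times their values in the deterministic run.*

*Proof.* Apply Proposition 7 at each iteration, conditionally on the past, with $\delta=\delta_0/T$. Here $\delta_0\to0$ sufficiently slowly. The total failure probability is at most $K\delta_0$. We have $L\le\Lambda^2\le d^{o(1)}$, and
$$TL\le\frac{2\Lambda}{\delta_0^2},\qquad T\varepsilon_0=\frac{2\Lambda d}{\delta_0^3\sqrt n},\qquad TL\,(T\varepsilon_0)^2\to0 .$$

Put $\bar u=2(|u^0|+KT\varepsilon_0)$. As long as $|u^t|\le\bar u$, and in case (b) also $s^t\le2s^0$, the hypotheses give $T\varepsilon\to0$ uniformly. Proposition 7(a) then keeps $|u^t|\le\bar u$ by induction. The bound on $s^t$ is verified next, within the same induction.

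(b) By Proposition 7, each step agrees with the eigenvalue map in (2) up to factors $1+O(\varepsilon+Ls)$. For $\alpha\le1/2$, that map is monotone and positively homogeneous on ordered vectors. It is therefore nonexpansive for the distance $\max_i|\log(\lambda_i/\tilde\lambda_i)|$. The errors add up to $O(T\varepsilon+TLs^0)=o(1)$.

In the deterministic run each ratio $\lambda_i/\lambda_1$ is nondecreasing, so $s$ is nonincreasing. This gives $s^t\le2s^0$ and closes the induction. The deterministic run also has $|u^t|\le|u^0|$. In both runs, therefore, $u^\top Mu\le s|u|^2\operatorname{Tr}M=o(\operatorname{Tr}M)$. The claim on $J^t$ follows.

(a) Put $\varepsilon_1=\varepsilon+Ld^{-1/8}$, so that $T\varepsilon_1\to0$. We claim that in every step
$$(1-K\varepsilon_1)S_\alpha(\chi)\le\chi^+\le(1+K\varepsilon_1)S_{\alpha'}(\chi),\qquad \lambda_1^+\le(1+K\varepsilon_1)(1-\alpha')\lambda_1. \tag{13}$$

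Suppose first that $s\le d^{-1/8}$. Then the step agrees with (2) up to factors $1+O(\varepsilon_1)$. Since $S_\alpha\le S_{\alpha'}$, (13) holds.

Suppose next that $s>d^{-1/8}$. Then $1/\chi\le d^{-1/2}/s\le d^{-3/8}$, so $S_\alpha(\chi)=(1+O(\varepsilon_1))(1-\alpha)\chi$, and likewise for $\alpha'$. Consider the numbers $\lambda_i(1-\alpha\rho(\lambda_i))$.

- *The smallest is $(1+O(\varepsilon_1))\lambda_d$.* If $\lambda_i\le2\lambda_d$, then $\rho(\lambda_i)\le KLd^{-1/8}$. Otherwise the number is at least $\lambda_i/2>\lambda_d$.
- *The largest lies between $(1-\alpha)\lambda_1$ and $(1-\alpha')\lambda_1$.* The lower bound comes from $i=1$. For the upper bound, let $B=K\log L$ be the bound on $\lambda\rho'$, and choose $c_0$ so that $\alpha'B\le1-\alpha'$. For $\lambda=\lambda_1e^{-x}$ we have $\rho(\lambda)\ge1-Bx$, and hence
$$\lambda(1-\alpha\rho(\lambda))\le\lambda_1e^{-x}(1-\alpha'+\alpha'Bx)\le(1-\alpha')\lambda_1e^{-x}(1+x)\le(1-\alpha')\lambda_1 .$$

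This proves (13). For $\chi\ge1$, the derivative of $\log S_\alpha(\chi)$ with respect to $\log\chi$ lies in $[0,1]$, and the same is true for $\alpha'$. The errors in (13) therefore add up to $O(T\varepsilon_1)=o(1)$. Finally, $\bar u\to0$. ∎

When $\alpha\le c_0/\log\Lambda$, the two bounds in (a) coincide. The condition number then follows the curve (2) for every Hessian.

For fixed $\alpha$, the condition number falls below any fixed number greater than one after $O(\log\Lambda\cdot\log(2\chi_0))$ iterations. If $\log\chi_0\le d^{o(1)}$, this needs only $n=d^{2+o(1)}$. Since $m^\top Am\le\lambda_1|u|^2$, the mean also approaches the optimum geometrically during the run.

If $\chi_0$ is bounded, then $s^0\asymp d^{-1/2}$, and (b) allows $|u^0|^2=o(\sqrt d/\Lambda)$. Theorem 5(b) shows that the model fails when $|u^0|^2\gg\sqrt{d\log n}$. The critical distance is thus $d^{1/4}$, up to subpolynomial factors. The next theorem shows that the sample size is also of the right order.

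**Theorem 9.** *Let $m=0$ and $C=A^{-1}$. With probability tending to one,*
$$\operatorname{Cond}(C^+A)\ge1+\frac{2\alpha}{3\,(1+8\sqrt n/d)} .$$

*Proof.* Here $M=I$, so the nonzero vector $w$ depends only on the lengths $|z_j|$. The directions $\theta_j=z_j/|z_j|$ are independent, uniform, and independent of the lengths. Since $\sum_jw_j=0$, we have $Z=\sum_ja_j\theta_j\theta_j^\top$ with $a_j=w_j|z_j|^2$.

With probability tending to one, all $|z_j|^2\ge d/2$ and $\sum_j(|z_j|^2-d)^2\le4nd$. Then $|a|\ge|w|d/2$, and by the Cauchy–Schwarz inequality
$$|\operatorname{Tr}Z|=\Bigl|\sum_jw_j(|z_j|^2-d)\Bigr|\le2|w|\sqrt{nd}.$$
The traceless part $Z_0$ of $Z$ satisfies
$$\|Z_0\|_F^2=\Bigl(1-\frac1d\Bigr)|a|^2+2\sum_{j<k}a_ja_k\Bigl(\langle\theta_j,\theta_k\rangle^2-\frac1d\Bigr).$$
Given the lengths, the brackets in the sum are centered and uncorrelated, with variance at most $3/d^2$. By Chebyshev's inequality, $\|Z_0\|_F\ge|a|/2$ with probability tending to one.

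Let $\Sigma$ be the difference between the largest and smallest eigenvalues of $Z$. Then $\Sigma\ge\|Z_0\|_F/\sqrt d\ge|w|\sqrt d/4$, and so
$$\|Z\|\le\Sigma+|\operatorname{Tr}Z|/d\le\Sigma\,(1+8\sqrt n/d).$$
Finally, $\operatorname{Cond}(I-\alpha Z/\|Z\|)\ge1+\alpha\Sigma/((1+\alpha)\|Z\|)$, and $\alpha\le1/2$. ∎

For fixed $\alpha$ and $n=O(d^2)$, a single step therefore moves the algorithm a fixed distance away from perfect adaptation, which the deterministic algorithm preserves.

## 5. Comparison with the Reported Simulations

The simulations in [1] use $d=20$. Our results are asymptotic and we have run no new experiments, so the comparison is qualitative.

The first experiment there starts at $m^0=0$. The best agreement with (2) is found for $n=d^3$ and the smallest learning rate, and the agreement deteriorates for smaller samples. This matches Theorems 8 and 9.

The second experiment starts far from the optimum and shows an initial delay, which [1] ascribes to imprecise volume estimates. Theorem 5(b) identifies a mechanism for such a delay. The error in the estimates is systematically concave, and it enlarges the variance along the gradient.

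The last experiment finds that the algorithm resembles the rank-$\mu$ CMA-ES. By Theorem 4, the limiting weights are a function of the rank: logarithmic on average when few eigenvalues dominate, and normal scores in the regime of bounded condition number covered there.

## 6. Conclusion

We have determined what the volume estimate of the stochastic NGD computes in high dimension at polynomial, and somewhat larger, sample sizes. It computes records of the sample lengths, and these produce the two classical weightings of evolution strategies. The gradient estimate is biased by an explicit factor, yet the normalized algorithm learns the inverse Hessian with $d^{2+o(1)}$ samples per iteration. The exponents $2$ for the sample size and $1/4$ for the distance to the optimum cannot be improved.

Theorem 8 concerns $d^{o(1)}$ iterations from a mean near the optimum. We have not proved convergence from an arbitrary mean, and Theorem 5(b) shows that the deterministic model cannot be used to prove it. We also do not know whether $\alpha'$ can be replaced by $\alpha$ in Theorem 8(a).
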